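\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\wo}{w_{\mathrm{opt}}}
\newcommand{\Ef}{\mathcal{E}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\Ga}{\mathsf{G}}
\newcommand{\Wn}{\mathsf{W}}

\begin{document}
\title{Event Weights Determine the Exposure Needed by the Best Test for Periodicity in Photon Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bickel, Kleijn and Rice found that the signal to noise ratio of a weighted quadratic test for periodicity is approximately proportional to $N\theta^2\Ef(w)$. Here $N$ is the expected number of photons, $\theta$ is the fraction due to the source, and $\Ef(w)$ is the efficiency of the weights. We prove that this number governs what any test can achieve. The least $N$ at which a family of light curves can be detected is asymptotically $\rho^*/(\theta^2\Ef(\wo))$, where $\rho^*$ is the threshold for the same family in Gaussian white noise. The approximation is uniform over all families of light curves with a given range, however large or rough, and over error probabilities, however small. It holds in this sense if and only if the optimal weight $W$ satisfies $EW^3/EW^2\to0$. The proof rests on a finite sample comparison, in relative error, of all power functions in the two models. We also find the best weights for an uncertain spectrum, and show that the two models have asymptotically the same power functions at equal exposure exactly when the modulation is of smaller order than $N^{-1/4}$.
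\end{abstract}

\section{Introduction}

A gamma-ray telescope records, for each photon, a time $t_j$ and a mark $z_j$, usually an energy and a direction. The task is to decide whether a source seen against a steady background is pulsating. We use the model of Bickel, Kleijn and Rice (2008; henceforth BKR). With the observing window rescaled to $[0,1]$, the pairs $(t_j,z_j)$ form a Poisson process with intensity
\begin{equation}\label{model}
N c(t)\,\big[(1-\theta)f_B(z)+\theta f_S(z)(1+\gamma(t))\big],\qquad 0<\theta\le1 .
\end{equation}
The probability density $c$ describes the sensitivity of the instrument, and $f_B$ and $f_S$ are the mark densities of background and source. We call $N$, which is $T\mu_0$ in BKR, the \emph{exposure}. Fix a constant $B\ge2$. By a \emph{light curve} we mean any measurable $\gamma$ with
\begin{equation}\label{range}
1/B\le 1+\gamma(t)\le B .
\end{equation}
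The null hypothesis is $\gamma=0$. The alternative is a set $\Gamma$ of light curves, which contains all the profiles, phases, frequencies and timing irregularities that the search is meant to cover.

BKR take the frequency as known, give photon $j$ a weight $w(z_j)$, and add the weighted Fourier powers with template coefficients $a_n$. For a source with Fourier coefficients $\gamma_n$, their main result is that this statistic has signal to noise ratio approximately
\begin{equation}\label{snr}
N\theta^2\Ef(w)\,\frac{\sum_{n\ne0}a_n|\gamma_n|^2}{(\sum_{n\ne0}a_n^2)^{1/2}},
\qquad \Ef(w)=\frac{(\int wf_S)^2}{\int w^2f},
\end{equation}
where $f=(1-\theta)f_B+\theta f_S$. The efficiency $\Ef$ is largest at $\wo=\theta f_S/f$. Kerr (2011) calibrated the weighted $H$-test and measured the gain from weighting by simulation. Pletsch and Clark (2014) computed the sensitivity of coherent and semicoherent searches by central limit approximations, and Bruel (2019) gave methods for choosing weights when the spectrum is unknown.

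These results concern particular statistics. They do not tell us whether another test could get more from the marks, or whether $\Ef$ is still the right measure when the false alarm probability is minute, the search is enormous, or coherence is lost between one photon and the next. In such problems the normal approximation for a Fourier coefficient is of little help. We show that, for faint sources, the least exposure $N^*$ at which any test succeeds nevertheless obeys
\[
N^*\,\theta^2\Ef(\wo)=(1+o(1))\,\rho^* ,
\]
uniformly in $\Gamma$ and in the error probabilities, where $\rho^*$ does not depend on $\theta$, $f_S$ or $f_B$. We also determine exactly how faint the source must be.

Section 2 introduces the white noise model that defines $\rho^*$. Section 3 states the results and compares them with earlier work, and Section 4 gives examples. The proofs are in the Appendix. Throughout, $K$ denotes a constant depending only on $B$.

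\section{Likelihood ratio tests}

Let $m(dt,dz)=c(t)f(z)\,dt\,dz$. The intensity (\ref{model}) is $N(1+h)m$, with
\begin{equation}\label{sep}
h(t,z)=\wo(z)\gamma(t).
\end{equation}
We shall also allow bounded functions $h>-1$ that are not of this form, as when the spectrum varies with phase. Write $\Po(N)$ for the model in which this Poisson process is observed and $h$ is the parameter. Write $\Ga(N)$ for the model in which we observe the Gaussian variables $Y(u)$, $u\in L^2(m)$, with
\[
E_hY(u)=\sqrt N\int uh\,dm,\qquad \mathrm{Cov}(Y(u),Y(u'))=\int uu'\,dm .
\]
The likelihood ratios of $h$ to $0$ in the two models are
\begin{equation}\label{lr}
\prod_j(1+h(t_j,z_j))\,e^{-N\int h\,dm}
\qquad\mbox{and}\qquad
\exp\Big(\sqrt N\,Y(h)-\frac N2\int h^2dm\Big).
\end{equation}
The score statistic of BKR is the term of the first expression that is linear in $h$. The most powerful test against a prior distribution on light curves uses the prior average of the whole expression.

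Weighting has an exact meaning in $\Ga(N)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$, and let a weight function be any nonzero $w\ge0$ in that space. For functions $u$ of time, put $X(u)=Y(wu)/\|w\|$. Under (\ref{sep}),
\begin{equation}\label{wn}
EX(u)=\sqrt\rho\int u\gamma c\,dt,\qquad \mathrm{Cov}(X(u),X(u'))=\int uu'c\,dt,
\end{equation}
where
\begin{equation}\label{rho}
\rho=N\frac{\langle w,\wo\rangle^2}{\|w\|^2}=N\theta^2\Ef(w).
\end{equation}
We call (\ref{wn}) the model $\Wn(\rho)$. It describes a light curve in white noise, with no marks. When $w=\wo$, the process $X$ is sufficient for $\gamma$ by (\ref{lr}). Hence, on the family (\ref{sep}), the models $\Ga(N)$ and $\Wn(N\|\wo\|^2)$ have the same power functions.

A test is a function $\psi$ of the data with values in $[0,1]$, and it may depend on $N$, $c$ and $f$. A model \emph{solves} the problem $(\Gamma,\alpha,\beta)$ if it has a test with false alarm probability at most $\alpha$ and miss probability at most $\beta$ for every $\gamma\in\Gamma$. Define
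\[
N^*=\inf\{N:\Po(N)\mbox{ solves }(\Gamma,\alpha,\beta)\},\qquad
\rho^*=\inf\{\rho:\Wn(\rho)\mbox{ solves }(\Gamma,\alpha,\beta)\}.
\]
The set $\Gamma$ is held fixed in these infima. Our bounds are uniform in $\Gamma$ and $c$, so they also apply when the search grows with the length of the observation.

\section{Power}

The quantity that controls the approximation is
\begin{equation}\label{wbar}
\bar w=\frac{\int \wo^3f}{\int \wo^2f}\in(0,1].
\end{equation}
This is the average weight when photons are counted in proportion to their contribution to $\rho$. It can be small even if some photons have weight close to one.

\begin{theorem}\label{exposure}
Let $\theta,f_S,f_B$ and $c$ be arbitrary. For every nonempty set $\Gamma$ of light curves and all $\alpha,\beta\in(0,1/3]$, the numbers $N^*$ and $\rho^*$ are both finite or both infinite. With the supremum taken over all such problems for which they are finite,
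\begin{equation}\label{main}
\frac{\bar w}{13}\ \le\ \sup_{\Gamma,\alpha,\beta}\ \left|\log\frac{N^*\,\theta^2\Ef(\wo)}{\rho^*}\right|\ \le\ K\bar w^{1/5}.
\end{equation}
\end{theorem}

Thus $\theta^2\Ef(\wo)$ gives the required exposure with uniformly vanishing relative error if and only if $\bar w\to0$. For every source, however bright, it gives that exposure within a factor depending only on $B$.

The theorem comes from a comparison of entire power functions. Given two models and a class $\mathcal H$ of functions $h$, write $\mathsf X'\succeq_\eta\mathsf X$ if for every test $\psi$ in $\mathsf X$ there is a test $\psi'$ in $\mathsf X'$ with
\begin{equation}\label{order}
E'_h\psi'\le(1+\eta)E_h\psi,\qquad E'_h(1-\psi')\le(1+\eta)E_h(1-\psi)\qquad\mbox{for all }h\in\mathcal H .
\end{equation}
Both kinds of error are then controlled in relative terms, for any null and any alternative within $\mathcal H$, simple or composite.

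\begin{theorem}\label{compare}
Let $0<\eta<1$. For every $N>0$,
\[
\Ga(\kappa N)\succeq_\eta\Po(N)\qquad\mbox{and}\qquad\Po(\kappa N)\succeq_\eta\Ga(N)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\mathcal H$ consists of all $\wo\gamma$ with $\gamma$ a light curve, and $\kappa=1+3B^4\bar w/\eta^2$.
\item[(b)] $\mathcal H$ consists of all measurable $h$ with $|h|\le\delta$ and $1+h\ge1/B$, and $\kappa=(1+B\delta/\eta)^2$.
\end{enumerate}
\end{theorem}

The factor $\kappa$ does not depend on $N$, and neither class is subject to any condition of smoothness or dimension.

We next consider weights other than $\wo$. Suppose that the overall mark density $f$ is known, but not its division into source and background. A possible source can be identified with its optimal weight function $v$, since $\theta=\int vf$ and $f_S=vf/\theta$. For a nonempty set $\mathcal V$ of sources, let $N^*(\mathcal V)$ be defined like $N^*$, except that one test must have miss probability at most $\beta$ for all $v\in\mathcal V$ and $\gamma\in\Gamma$. For a weight function $w$, put
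\[
e(w)=\inf_{v\in\mathcal V}\frac{\langle w,v\rangle^2}{\|w\|^2},
\]
the infimum of $\theta^2\Ef(w)$ over the possible sources.

\begin{theorem}\label{robust}
Let $\alpha,\beta\in(0,1/3]$ and $\rho^*<\infty$, and suppose that $v\le\delta\le1$ for all $v\in\mathcal V$. For every weight function $w$,
\[
N^*(\mathcal V)\le \exp(K\delta^{1/3})\,\rho^*/e(w).
\]
If $\mathcal V$ is convex and closed in $L^2(f)$, its element $w_*$ of least norm maximizes $e$, and
\[
N^*(\mathcal V)\ge \exp(-K\delta^{1/3})\,\rho^*/e(w_*).
\]
\end{theorem}

The efficiency that (\ref{snr}) assigns to $w$ can therefore be realized in every search without knowing which source is present. For a convex set of faint sources, no test improves asymptotically on the efficiency of the single weight function $w_*$, even if it estimates the spectrum from the data. The least norm rule is familiar from robust matched filtering (Poor, 1983). What is added here is its optimality for photon data and arbitrary $\Gamma$.

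The results so far allow a small change of exposure. To see when none is needed, let $d(N,\delta)$ be the Hausdorff distance between the sets of power functions of $\Po(N)$ and $\Ga(N)$, in the supremum norm over all $h$ with $|h|\le\delta$.

\begin{theorem}\label{equal}
For $\delta\le1/2$ we have $d(N,\delta)\le2N^{1/4}\delta$. Along any sequence with $\delta\to0$, the distance tends to zero if and only if $N\delta^4\to0$.
\end{theorem}

When $f_S/f_B$ is bounded, we may take $\delta$ of order $\theta$. The white noise model then gives the correct limiting power for all $\theta=o(N^{-1/4})$, far beyond the threshold $\theta\asymp N^{-1/2}$ of a search at a known frequency.

The closest earlier results are the asymptotic equivalence theorems of Nussbaum (1996), Brown et al.\ (2004) and Ray and Schmidt-Hieber (2018). They cover all decision problems, because they convert one kind of data into the other. They require smoothness, and cannot do without it (Brown and Zhang, 1998). Light curves that complete many cycles between photons are far from smooth in this sense. In fact, Theorem \ref{compare} cannot be obtained by converting the data.

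\begin{proposition}\label{nokernel}
Let $c\equiv1$ and $\wo\equiv\theta$, and let $N\theta^2$ exceed a sufficiently large absolute constant. For no $\kappa>0$ is there a Markov kernel that carries $\Ga(\kappa N)$ to within total variation distance $1/2$ of $\Po(N)$ for all light curves.
\end{proposition}

Other work shows that a weak signal acts through its Fisher information for specific criteria. Examples are mutual information in low rank models (Krzakala et al., 2016; Deshpande et al., 2017) and the performance of low degree statistics (Kunisky, 2024). The ``less noisy'' order of channels (Makur and Polyanskiy, 2018) compares Kullback--Leibler divergences between arbitrary mixtures, and is close in spirit to Theorem \ref{compare}. None of these criteria determines error probabilities. We know of no earlier comparison of the form (\ref{order}) between Poisson and Gaussian data.

Several tools in the proofs are standard. Comparing experiments for testing problems through their Bayes risks goes back to Torgersen (1970). For smooth approximations to the Bayes risk see Liese and Vajda (2006). The interpolation is of the Lindeberg--Slepian type, and related arguments for martingales with jumps appear in Klein et al.\ (2006). Such an interpolation usually leaves an additive third order error, here of size $N\theta^3$. We smooth the risk so that this error is a small multiple of the second order term, and then absorb it into the exposure.

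\section{Examples}

\subsection{Template}

Let $c\equiv1$, and let the window contain a whole number of periods of a known frequency.

Suppose first that $\Gamma$ consists of all profiles made up of the first $k$ harmonics with $\int\gamma^2=A^2$. Taking $A\le(8k)^{-1/2}$ ensures (\ref{range}). In white noise this alternative is a sphere in $\mathbb R^{2k}$. The chi-square test is most powerful against the uniform distribution on the sphere and has constant power there, so it is maximin. Hence $\rho^*=\lambda_{2k}(\alpha,\beta)/A^2$, where $\lambda_{2k}$ is the noncentrality at which that test has errors $\alpha$ and $\beta$. Theorem \ref{exposure} gives
\[
N^*=\frac{\lambda_{2k}(\alpha,\beta)}{A^2\theta^2\Ef(\wo)}\,\exp\big(O(\bar w^{1/5})\big),
\]
uniformly in $k$, $\alpha$ and $\beta$. The chi-square calculation of sensitivity, as in Pletsch and Clark (2014), thus describes the best of all tests, arbitrarily far into the tails.

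Suppose next that the profile is a known nonzero function of mean zero, but that coherence is repeatedly lost. The window consists of $J$ equal segments, each containing a whole number of periods and each having its own unknown phase. Fix $\alpha$ and $\beta$, and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. We show in the Appendix that
\begin{equation}\label{jumps}
N^*\theta^2\Ef(\wo)\Big(\frac1J\sum_{n\ge1}|\gamma_n|^4\Big)^{1/2}\longrightarrow z_\alpha+z_\beta
\end{equation}
as $J\to\infty$ and $\bar w\to0$, at any relative rates. The dependence on the profile is that of (\ref{snr}) with the matched template $a_n=|\gamma_n|^2$, and it now holds for the best of all tests. Davies (1977) studied optimal tests against related stationary alternatives. Note that (\ref{jumps}) includes the case $J\gg N^*$, in which nearly every segment is empty and the Fourier coefficients of a segment are nothing like normal.

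\subsection{Weight function}

Fix $f_S$ and $f_B$, put $r=f_S/f_B$, and let $\theta\to0$. Write $E_S$ for expectation under $f_S$, and $W=\wo(z)=\theta r/(1-\theta+\theta r)$. Then
\[
\theta^2\Ef(\wo)=\theta E_SW,\qquad \bar w=E_SW^2/E_SW .
\]
If $E_Sr<\infty$, dominated convergence gives $\Ef(\wo)\to E_Sr$ and $\bar w\to0$. Therefore $N^*\sim\rho^*/(\theta^2E_Sr)$, with no further moment condition.

In this case consider a cut, which keeps only the times of photons with marks in a set $D$ of positive probability under both densities. The result is a model without marks, with exposure $N\int_Df$ and source fraction $\theta\int_Df_S/\int_Df$. Its value of $\rho$ is $N\theta^2\Ef(1_D)$. By Theorem \ref{exposure}, the cut multiplies the required exposure by $(1+o(1))\Ef(\wo)/\Ef(1_D)$. This holds for every search, including those for which $\rho^*$ cannot be calculated.

The condition $E_Sr<\infty$ can fail. Take a spatially uniform background and a Gaussian point spread function of width $\sigma(E)\propto E^{-q}$, ignoring its truncation at the edge of the field. Let the source and background spectra be proportional to $E^{-s}$ and $E^{-b}$ for $E\ge1$, with $s,b>1$ and $b-s+2q>0$. For a source photon at angle $\varphi$, the ratio $r$ is proportional to $E^{b-s+2q}\exp(-\varphi^2/2\sigma^2(E))$. The last factor is uniform on $[0,1]$ and independent of $E$. Hence
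\[
P_S(r>x)\sim Cx^{-a},\qquad a=\frac{s-1}{b-s+2q}.
\]
The behavior of the weights follows from
\[
E_SW^j=\int_0^1ju^{j-1}P_S\Big(r>\frac{(1-\theta)u}{\theta(1-u)}\Big)du .
\]
If $a=1$, then $E_SW\sim C\theta\log(1/\theta)$ and $E_SW^2=O(\theta)$. Thus $\bar w\to0$, and $N^*\sim\rho^*/(C\theta^2\log(1/\theta))$.

If $a<1$, then $E_SW^j\sim C\theta^aj\int_0^1u^{j-1-a}(1-u)^adu$, so that $\bar w\to1-a$. The white noise constant is no longer uniformly correct, but (\ref{main}) still gives $N^*\asymp\rho^*\theta^{-1-a}$. For a fixed search the detection threshold is then $\theta\asymp N^{-1/(1+a)}$, which is below the usual $N^{-1/2}$.

\section{Conclusion and Discussion}

The problem of finding the best sensitivity of a search separates into two parts. The spectra and the point spread function enter through $\theta^2\Ef(\wo)$. The profiles, the timing model and the error probabilities enter through $\rho^*$. This separation is uniformly accurate exactly when $\bar w$ is small, which can be judged from $\sum w_j^3/\sum w_j^2$. Part (b) of Theorem \ref{compare} also covers spectra that depend on phase, and a faint nearby pulsar as part of a composite null hypothesis.

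There are limits to what has been shown. The exponents on the two sides of (\ref{main}) differ, and our constants are too large for numerical use. The tests in Theorem \ref{compare} come from a separation argument. We do not claim that they are cheap to compute, or that a quadratic statistic always attains $N^*$. Finally, the constants depend on the range (\ref{range}), and dead time is not covered.

\section{Appendix}

\subsection{Two inequalities in the plane}

Fix $0<\eta<1$ and unit vectors $e_0,e_1\in\mathbb R^2$ with $e_0\cdot e_1=2\eta^2-1$.

\begin{lemma}\label{smooth}
Let $a,b\ge0$, not both zero, and $x=ae_0+be_1$. Then $|x|\ge\eta(a+b)$, and
\[
\frac{\min(a,b)}{1+\eta}\le\frac{a+b-|x|}{2(1-\eta^2)}\le\min(a,b).
\]
\end{lemma}

\begin{proof}
We have
\[
|x|^2=(a-b)^2+4\eta^2ab=(1-\eta^2)(a-b)^2+\eta^2(a+b)^2,
\]
which gives the first claim. It also shows that the middle term of the second claim equals $2ab/(a+b+|x|)$, and that $|a-b|\le|x|\le|a-b|+2\eta\max(a,b)$. The denominator $a+b+|x|$ therefore lies between $2\max(a,b)$ and $2(1+\eta)\max(a,b)$.
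\end{proof}

For $x\ne0$ and $\xi\in\mathbb R^2$, let $\xi_\perp$ be the component of $\xi$ perpendicular to $x$, and put
\[
D(x,\xi)=|x+\xi|-|x|-\frac{x\cdot\xi}{|x|},\qquad Q(x,\xi)=\frac{|\xi_\perp|^2}{2|x|}.
\]
Thus $Q$ is the second order term in the Taylor expansion of the norm.

\begin{lemma}\label{jump}
Suppose that every point $p$ of the segment from $x$ to $x+\xi$ satisfies $p\ne0$ and $|\xi|\le\tau|p|$. Then
\[
(1+\tau)^{-1}Q(x,\xi)\le D(x,\xi)\le(1+\tau)^2Q(x,\xi).
\]
\end{lemma}

\begin{proof}
Let $y=x+\xi$. The point $p=(|y|x+|x|y)/(|x|+|y|)$ lies on the segment, and
\[
0<|p|^2=\frac{2|x||y|\,(|x||y|+x\cdot y)}{(|x|+|y|)^2}.
\]
Since $D=|y|-x\cdot y/|x|$ and $|\xi_\perp|^2=|y|^2-(x\cdot y/|x|)^2$, we have $D=RQ$ with
\[
R=\frac{2|x|^2}{|x||y|+x\cdot y}=\frac{4|x||y|}{(|x|+|y|)^2}\,\frac{|x|^2}{|p|^2}.
\]
The first expression gives $R\ge|x|/|y|\ge(1+\tau)^{-1}$. The second gives $R\le|x|^2/|p|^2\le(1+\tau)^2$.
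\end{proof}

\subsection{Comparison of power functions}

\begin{proof}[Proof of Theorem \ref{compare}]
\emph{Bayes risks.} Take $h_1,\dots,h_n\in\mathcal H$, with repetitions allowed, labels $i(k)\in\{0,1\}$, and probabilities $\pi_k$. The $k$th error of a test is $E_{h_k}\psi$ if $i(k)=0$, and $E_{h_k}(1-\psi)$ if $i(k)=1$. For $Z\in(0,\infty)^n$ define
\[
a=\sum_{i(k)=0}\pi_kZ_k,\qquad b=\sum_{i(k)=1}\pi_kZ_k,\qquad x=ae_0+be_1 .
\]
If $Z$ is the vector of likelihood ratios in one of our models, the least $\pi$-average of the errors is $\mathcal R=E\min(a,b)$. Here and below, expectations are under $h=0$. Since $E(a+b)=1$, Lemma \ref{smooth} gives
\begin{equation}\label{risk}
\frac{\mathcal R}{1+\eta}\le\frac{1-E|x|}{2(1-\eta^2)}\le\mathcal R .
\end{equation}

\emph{Interpolation.} Let $L(s)$ be the vector of likelihood ratios of $\Po(s)$. We construct it for all $s\ge0$ from one Poisson process with intensity $ds\,m(dy)$, where $y=(t,z)$. Let $L'_k(s)=\exp(M_k(s)-\frac s2\int h_k^2dm)$, where $M$ is an independent Brownian motion with covariance matrix $(\int h_kh_l\,dm)$ per unit time. Then $L'(s)$ is distributed as the vector of likelihood ratios of $\Ga(s)$. Put
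\[
Z_k=L_k(s)L'_k(s'),\qquad U(s,s')=E|x|,\qquad \xi(y)=\sum_k\pi_kZ_kh_k(y)\,e_{i(k)} .
\]
As a function of $s$, the vector $x$ is a compensated jump process, with jumps $\xi(y)$ at rate $m(dy)$. As a function of $s'$, it is a continuous martingale with quadratic variation rate $\int\xi\xi^{\top}dm$. It never vanishes. It\^o's formula gives
\begin{equation}\label{partials}
\partial_sU=E\int D(x,\xi(y))\,m(dy),\qquad \partial_{s'}U=E\int Q(x,\xi(y))\,m(dy).
\end{equation}
To justify this, note that the norm has bounded gradient, and that $|\xi|$, $D$ and $Q$ are bounded by a constant times $a+b$, by Lemma \ref{smooth}. All moments of $Z$ are bounded on bounded sets of $(s,s')$, so the stochastic integrals have mean zero. Since $Z$ is continuous in probability, the right sides of (\ref{partials}) are continuous, and $U$ is continuously differentiable.

For $0\le u\le1$, Lemma \ref{smooth} and the bound $1+h_k\ge1/B$ give
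\[
|x+u\xi(y)|\ge\eta\sum_k\pi_kZ_k(1+uh_k(y))\ge\eta(a+b)/B .
\]
Also $|\xi(y)|\le(a+b)\max_k|h_k(y)|$. Lemma \ref{jump} therefore applies with $\tau=B\max_k|h_k(y)|/\eta$. In case (b) it follows at once that
\begin{equation}\label{gen}
\kappa^{-1}\partial_{s'}U\le\partial_sU\le\kappa\,\partial_{s'}U .
\end{equation}

In case (a) we may take $\tau=A\wo(z)$, where $A=B^2/\eta\ge1$. Here $\xi(t,z)$ is $\wo(z)$ times a function of $t$, so $Q$ is $\wo(z)^2$ times a function of $t$. Let $G$ be the probability distribution with density $\wo^2f/\|\wo\|^2$, so that $\int\wo\,dG=\bar w$. For each $t$, the integral of $D$ against $f$ lies between two multiples of the integral of $Q$, with factors
\[
\int\frac{dG}{1+A\wo}\ge\frac1{1+A\bar w}
\qquad\mbox{and}\qquad
\int(1+A\wo)^2dG\le1+3A^2\bar w .
\]
We have used Jensen's inequality and $\wo^2\le\wo$. Thus (\ref{gen}) holds in this case too.

By (\ref{gen}), both $U((1-u)N,u\kappa N)$ and $U(u\kappa N,(1-u)N)$ are nondecreasing in $u\in[0,1]$. Hence
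\[
U(N,0)\le U(0,\kappa N),\qquad U(0,N)\le U(\kappa N,0).
\]
In either comparison, let $\mathcal R'$ be the Bayes risk of the model with exposure $\kappa N$, and $\mathcal R$ that of the other model. Then (\ref{risk}) gives
\begin{equation}\label{bayes}
\mathcal R'\le(1+\eta)\mathcal R .
\end{equation}

\emph{From priors to a single test.} In each model all the laws are dominated by the law at $h=0$. The tests form a convex weak$^*$ compact subset of $L^\infty$, on which each error is continuous and affine. Let $\psi$ be a test in the model with exposure $N$, with errors $r_1,\dots,r_n$. The error vectors of tests in the other model form a compact convex set.

Suppose that this set missed the orthant $\{r':r'_k\le(1+\eta)r_k\mbox{ for all }k\}$. A strictly separating hyperplane would have a nonnegative normal vector. Normalized to be $\pi$, it would give $\mathcal R'>(1+\eta)\sum\pi_kr_k\ge(1+\eta)\mathcal R$, contrary to (\ref{bayes}). So any finitely many of the inequalities (\ref{order}) can be satisfied by one test $\psi'$. By compactness, all of them can.
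\end{proof}

\subsection{Exposure}

The next lemma removes the factor $1+\eta$ from the error probabilities, at a cost in exposure that does not depend on the problem. It uses the convexity of optimal acceptance regions, which goes back to Birnbaum (1955). It also uses the theorem of Pr\'ekopa (1973) that marginals of log-concave functions are log-concave.

\begin{lemma}\label{gain}
Let $\alpha,\beta\in(0,2/5]$, $0<\epsilon\le1$ and $\eta=\epsilon^2/20$. If $\Wn(\rho)$ solves $(\Gamma,\alpha,\beta)$, then $\Wn((1+\epsilon)^3\rho)$ has a test with false alarm probability at most $(1-\eta)\alpha$ and miss probability at most $(1-\eta)\beta$ at every signal $\lambda\gamma$ with $\gamma\in\Gamma$ and $\lambda\ge1$.
\end{lemma}

\begin{proof}
By weak$^*$ compactness we may assume that $\Gamma$ is finite. The data then reduce to a finite dimensional normal vector with identity covariance and mean $\sqrt\rho\,\gamma$. No $\gamma\in\Gamma$ is zero, since $\alpha+\beta<1$.

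By the minimax theorem, a maximin test of level $\alpha$ is most powerful against some mixture over $\Gamma$. The likelihood ratio of that mixture is convex, real analytic and nonconstant, so its distribution has no atoms. By the Neyman--Pearson lemma, the test has a convex acceptance region $C$ of null probability $1-\alpha$.

For $\gamma\in\Gamma$, let $p(\lambda)$ be the probability of $C$ when the mean is $\lambda\sqrt\rho\,\gamma$. By Pr\'ekopa's theorem $p$ is log-concave. Also $p(0)\ge3/5$ and $p(1)\le\beta\le2/5$. Thus, for $\lambda\ge1+\epsilon$,
\begin{equation}\label{miss}
p(\lambda)\le p(1)\,(p(1)/p(0))^{\lambda-1}\le\beta(2/3)^\epsilon\le\beta(1-\epsilon/3).
\end{equation}

Now let $X$ be the data vector of $\Wn((1+\epsilon)^3\rho)$. With independent standard normal vectors $V_1,V_2$, form $X_i=(X+\sqrt\epsilon\,V_i)/\sqrt{1+\epsilon}$. Under the signal $\lambda\gamma$, each $X_i$ has identity covariance and mean $(1+\epsilon)\lambda\sqrt\rho\,\gamma$, so (\ref{miss}) applies to it. The cross covariance is $(1+\epsilon)^{-1}$ times the identity.

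Expand the indicator of the complement of $C$ in Hermite polynomials. Under the null, its components of degree $j$ at $X_1$ and $X_2$ have correlation $(1+\epsilon)^{-j}$, and different degrees are uncorrelated. Hence
\[
P_0(X_1\notin C,\ X_2\notin C)\le\alpha^2+\frac{\alpha(1-\alpha)}{1+\epsilon}\le\alpha(1-3\epsilon/10).
\]
With probability $\epsilon/6$, reject when both $X_i$ lie outside $C$. Otherwise reject when $X_1$ does. The false alarm probability is at most $\alpha(1-\epsilon^2/20)$. The miss probability is at most $\beta(1-\epsilon/3)(1+\epsilon/6)\le\beta(1-\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exposure}]
Let $\epsilon=\bar w^{1/5}$ and $\eta=\epsilon^2/20$, and take $\kappa$ from Theorem \ref{compare}(a). Write $\rho=N\|\wo\|^2=N\theta^2\Ef(\wo)$.

If $\Po(N)$ solves the problem, then $\Wn(\kappa\rho)$ solves it with errors $(1+\eta)\alpha$ and $(1+\eta)\beta$, both at most $2/5$. By Lemma \ref{gain}, $\Wn((1+\epsilon)^3\kappa\rho)$ solves it with the original errors. Conversely, if $\Wn(\rho)$ solves the problem, then Lemma \ref{gain} followed by Theorem \ref{compare}(a) shows that $\Po((1+\epsilon)^3\kappa N)$ does. This proves the assertion about finiteness, and bounds the supremum by
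\[
3\epsilon+\log\kappa\le(3+1200B^4)\,\bar w^{1/5}.
\]

For the lower bound, let $g$ have period one, with $g=-1/2$ on $[0,1/3)$ and $g=1/4$ on $[1/3,1)$. Then $\int g=0$, and
\[
\int(-g)^j=\tfrac13\,2^{-j}+\tfrac23(-4)^{-j}\ge0 .
\]
This equals $1/8$ for $j=2$ and $1/32$ for $j=3$. Put $u(t)=\int_0^tc$, and let $\Gamma$ consist of the single light curve $g(u(t))$. The Kullback--Leibler divergence of the alternative from the null, per unit exposure, is
\begin{equation}\label{kl}
I=\int[(1+h)\log(1+h)-h]\,dm=\sum_{j\ge2}\frac{\int(-h)^jdm}{j(j-1)}\ge\frac{\|\wo\|^2}{16}\Big(1+\frac{\bar w}{12}\Big).
\end{equation}

Take $\beta=1/3$ and let $\alpha\to0$. Stein's lemma (Chernoff, 1956) states that, for $n$ independent replicates and a fixed miss probability, the least false alarm probability is $\exp(-nI+o(n))$. The superposition of $n$ replicates of $\Po(1)$ is sufficient and has the law of $\Po(n)$, and exposure can always be reduced by thinning. Hence $N^*\sim\log(1/\alpha)/I$. In white noise, $\rho^*=8(z_\alpha+z_\beta)^2\sim16\log(1/\alpha)$. By (\ref{kl}), the supremum in (\ref{main}) is at least $\log(1+\bar w/12)\ge\bar w/13$.
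\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
Let $\epsilon=\delta^{1/3}$ and $\eta=\epsilon^2/20$. Every $h=v\gamma$ satisfies $|h|\le B\delta$ and $1+h\ge1/B$. Theorem \ref{compare}(b) therefore applies with $\kappa=(1+B^2\delta/\eta)^2$, and $(1+\epsilon)^3\kappa\le\exp(K\delta^{1/3})$.

Suppose that $e(w)>0$ and that $\Wn(\rho)$ solves the problem. Put $N=(1+\epsilon)^3\rho/e(w)$ and weight the data of $\Ga(N)$ by $w$. By (\ref{rho}), under $v\gamma$ the result follows $\Wn((1+\epsilon)^3\rho)$ with signal $\lambda\gamma$, for some $\lambda\ge1$. Lemma \ref{gain} gives one test with errors at most $(1-\eta)\alpha$ and $(1-\eta)\beta$ for all $v$ and $\gamma$. Theorem \ref{compare}(b) transfers it to $\Po(\kappa N)$, which proves the upper bound.

If $\mathcal V$ is closed and convex, then $\langle v,w_*\rangle\ge\|w_*\|^2$ for all $v\in\mathcal V$. Hence, for every $w$,
\[
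e(w_*)=\|w_*\|^2\ge\langle w,w_*\rangle^2/\|w\|^2\ge e(w).
\]
A test in $\Po(N)$ that succeeds for all sources succeeds for $w_*$. By Theorem \ref{compare}(b), sufficiency and Lemma \ref{gain}, the model $\Wn((1+\epsilon)^3\kappa N\|w_*\|^2)$ then solves the problem. This proves the lower bound.
\end{proof}

\subsection{Limits of the comparison}

\begin{proof}[Proof of Theorem \ref{equal}]
Let $\eta=N^{1/4}\delta$, which we may assume is less than one. Apply Theorem \ref{compare}(b) with $B=2$, so that $\sqrt\kappa=1+2\delta/\eta$. It gives
\[
\Ga(\kappa N)\succeq_\eta\Po(N)\succeq_\eta\Ga(N/\kappa).
\]
Power functions related by (\ref{order}) differ by at most $\eta$. The mean of $\Ga(\kappa^{\pm1}N)$ differs from that of $\Ga(N)$ by at most $(\sqrt\kappa-1)\sqrt N\delta=2\eta$ in $L^2(m)$. The corresponding laws are thus within $2\eta/\sqrt{2\pi}\le\eta$ in total variation. Hence $d(N,\delta)\le2\eta$.

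Conversely, suppose that $\delta\to0$ but $N\delta^4\not\to0$. Put $S=N\delta^2/8$. Along a subsequence, $\delta\sqrt S\to\lambda\in(0,\infty]$, and so $S\to\infty$. With $g$ and $u$ as in the proof of Theorem \ref{exposure}, consider the alternatives
\[
h_k(t,z)=\delta g(3^ku(t)),\qquad 1\le k\le n=\lceil e^{S/2}\rceil .
\]
They depend on different ternary digits of $u$, so they are orthogonal in $L^2(m)$, and $N\int h_k^2dm=S$. Write $L_k$ for the likelihood ratios.

In $\Po(N)$, reject when $\max_kL_k>nS$. By Markov's inequality the false alarm probability is at most $1/S$. Under $h_k$, the calculation (\ref{kl}) shows that $\log L_k$ has mean at least $S/2+S\delta/24$. Its variance is $N\int(1+h_k)\log^2(1+h_k)\,dm\sim S$. It is asymptotically normal, being a Poisson sum with bounded jumps and diverging variance. Every miss probability is therefore at most $\Phi(-\lambda/24)+o(1)$.

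In $\Ga(N)$, the $L_k$ are independent under the null. The variable
\[
V=n^{-1}\sum_kL_k1\{L_k\le n/S\}
\]
has null mean $P_{h_1}(L_1\le n/S)\to1/2$ and null variance at most $1/S$. For any test, the false alarm probability plus the average miss probability is at least $E_0\min(1,V)\to1/2$. Along the subsequence, it follows that $\liminf2d(N,\delta)\ge1/2-\Phi(-\lambda/24)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nokernel}]
Divide $[0,1]$ into $J$ equal cells, and let $\gamma=\pm1/2$ on each, with independent fair signs. Consider the task of naming $n=\lfloor N/2\rfloor$ distinct cells whose average sign exceeds $\theta/4$. Let $J\to\infty$, with $N$, $\theta$ and $\kappa$ fixed.

In $\Po(N)$, the number of occupied cells converges in law to a Poisson variable of mean $N$. Given the set of occupied cells, their signs are independent, with a common mean tending to $\theta/2$. By Chebyshev's inequality, naming $n$ of them succeeds with probability at least $1-4/N-16/(n\theta^2)-o(1)$.

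In $\Ga(\kappa N)$, the standardized increment $X_j$ over cell $j$ has unit variance and mean $\pm\lambda$, where $\lambda^2=\kappa N\theta^2/(4J)$. Given the data, the signs are independent with means $\tanh(\lambda X_j)$, and $\max_j|\lambda X_j|\to0$ in probability. Every rule therefore succeeds with probability at most $16/(n\theta^2)+o(1)$.

For large $N\theta^2$ these success probabilities differ by more than $1/2$, which excludes the kernel.
\end{proof}

\subsection{Loss of coherence}

We prove (\ref{jumps}). Put $\sigma^2=\sum_{n\ge1}|\gamma_n|^4$, and work in $\Wn(\rho)$ with $\rho=s\sqrt J$ for fixed $s>0$. Let $\lambda=\rho/J$. Under independent uniform phases, the likelihood ratio is a product of independent factors $\ell_j$, one for each segment. The likelihood ratio test is invariant under phase shifts of the segments. It thus has constant power on $\Gamma$ and is maximin. We have
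\[
E_0\ell_j^2=\int_0^1\exp\Big(\lambda\sum_{n\ne0}|\gamma_n|^2e^{2\pi in\tau}\Big)d\tau=1+\lambda^2\sigma^2+O(\lambda^3).
\]

Let $X_{jn}$ be the Fourier coefficient of the data at harmonic $n$ on segment $j$, scaled to unit variance, and put $V_j=\sum_{n\ge1}|\gamma_n|^2(|X_{jn}|^2-1)$. Then $E_0V_j=0$, $E_0V_j^2=\sigma^2$ and $E_0\ell_jV_j=\lambda\sigma^2$. It follows that
\[
E_0(\ell_j-1-\lambda V_j)^2=O(\lambda^3)=o(1/J).
\]
Under the null, the $V_j$ are independent with a fixed law. Hence $\sum_j(\ell_j-1)$ converges in law to $N(0,s^2\sigma^2)$, while $\sum_j(\ell_j-1)^2\to s^2\sigma^2$ and $\max_j|\ell_j-1|\to0$ in probability. So $\sum_j\log\ell_j$ converges in law to $N(-s^2\sigma^2/2,s^2\sigma^2)$, and by Le Cam's third lemma the maximin power tends to $\Phi(s\sigma-z_\alpha)$. The maximin power is nondecreasing in $\rho$, since noise can be added to the data. Therefore $\rho^*\sim(z_\alpha+z_\beta)\sqrt J/\sigma$, and Theorem \ref{exposure} gives (\ref{jumps}).

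\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Bickel, P., Kleijn, B. and Rice, J. (2008). Event weighted tests for detecting periodicity in photon arrival times. \emph{Astrophys. J.} 685, 384. arXiv:0706.4108.
\item Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Ann. Math. Statist.} 26, 21.
\item Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.} 32, 2074.
\item Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279.
\item Bruel, P. (2019). Extending the event-weighted pulsation search to very faint gamma-ray sources. \emph{Astron. Astrophys.} 622, A108. arXiv:1812.06681.
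\item Chernoff, H. (1956). Large-sample theory: parametric case. \emph{Ann. Math. Statist.} 27, 1.
\item Davies, R. B. (1977). Testing the hypothesis that a point process is Poisson. \emph{Adv. Appl. Probab.} 9, 724.
\item Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. \emph{Inf. Inference} 6, 125.
\item Kerr, M. (2011). Improving sensitivity to weak pulsations with photon probability weighting. \emph{Astrophys. J.} 732, 38. arXiv:1103.2128.
\item Klein, T., Ma, Y. and Privault, N. (2006). Convex concentration inequalities and forward-backward stochastic calculus. \emph{Electron. J. Probab.} 11, 486.
\item Krzakala, F., Xu, J. and Zdeborov\'a, L. (2016). Mutual information in rank-one matrix estimation. \emph{IEEE Information Theory Workshop}.
\item Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
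\item Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory} 52, 4394.
\item Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory} 64, 5704.
\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399.
\item Pletsch, H. J. and Clark, C. J. (2014). Optimized blind gamma-ray pulsar searches at fixed computing budget. \emph{Astrophys. J.} 795, 75. arXiv:1408.6962.
\item Poor, H. V. (1983). Robust matched filters. \emph{IEEE Trans. Inform. Theory} 29, 677.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335.
\item Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1, 101.
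\item Torgersen, E. N. (1970). Comparison of experiments when the parameter space is finite. \emph{Z. Wahrsch. Verw. Gebiete} 16, 219.
\end{description}

\end{document}
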